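# A short convergence proof for the projected gradient algorithm in color image decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the projected gradient algorithm for the dual of the discrete color TV-Hilbert model with a symmetric positive definite weight $K$. Duval, Aujol and Vese showed that it converges for a fixed step size $0<\tau<1/(4\|K^{-1}\|)$. We give a short proof of this theorem, including the convergence of the dual iterates. In the closure of the iterates, we choose a point where the algorithm takes its shortest step. This step is divergence-free, and a divergence-free step must vanish. The chosen point is then both the limit and a minimizer.

**Key-words:** Total variation, TV-Hilbert model, projected gradient algorithm, nonexpansive map.

## 1 Introduction

The model of Rudin, Osher and Fatemi [17] splits an image $f$ into a part $u$ of small total variation and a remainder $f-u$ of small $L^2$ norm. Osher, Solé and Vese [16] measure the remainder in $H^{-1}$ instead. Both models are instances of the TV-Hilbert energy of Aujol and Gilboa [2]:

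$$E(u)=|u|_{TV}+\frac1{2\lambda}\|f-u\|_{\mathcal H}^2,\qquad \|v\|_{\mathcal H}^2=\langle v,Kv\rangle. \tag{1}$$

Such energies are often minimized by duality. A. Chambolle proposed a fixed point scheme [7], which X. Bresson and T. Chan adapted to color images [4], and later a projected gradient scheme [8]. V. Duval, J.-F. Aujol and L. Vese [14] extended the latter to the discrete color TV-Hilbert model. Their main result is its convergence for $0<\tau<1/(4\|K^{-1}\|)$. Proposition 4.1 of [14] treats the images, and Corollary 4.1 treats the dual iterates.

Several proofs are available. The one in [14] combines a spectral decomposition, an analysis of cluster points, and the firm nonexpansiveness of the projection. For grayscale images, J.-F. Aujol [1] uses results of Bermúdez and Moreno [3]. One can also view the scheme as a forward-backward splitting [11], show that its iteration map is averaged, and apply the Krasnosel'skiĭ-Mann theorem (see [12]). The shortest earlier route that we know combines the classical estimate for Uzawa's method [10] with a cluster point argument, as in C. Byrne's analysis of the CQ algorithm [5]. All these proofs start from a solution, identify it as a fixed point, and then study its distance to the iterates.

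The proof below compares two consecutive steps at one well-chosen point. It needs neither the prior existence of a solution nor a necessary optimality condition. It uses compactness once, and it involves no series and no extraction of subsequences.

Minimizing the displacement of a map is a classical device, familiar from the compact case of Edelstein's fixed point theorem [15]. The closest general principle is due to Cheney and Goldstein [9]: if a nonexpansive map strictly shortens each of its nonzero steps, then every orbit with a cluster point converges. De Pierro and Iusem [13] combine minimal displacement with an orthogonality condition to study iterations composed with a linear smoothing (see the account in [6]). We invoke none of these theorems, but the strategy comes from them. Our contribution is to reduce its application here to a single inequality, (10) below, which gives both the fixed point and its optimality. We have not found this proof in the literature.

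Section 2 fixes the notation and checks three elementary inequalities. Section 3 contains the convergence proof and compares it with earlier ones. Section 4 returns to the energy (1).

## 2 Definitions and elementary properties

### 2.1 Discrete setting

Let $N\ge2$, $X=\mathbb R^{N\times N}$ and $Y=X\times X$. An image with $M$ channels is an element of $X^M$, and a vector field is an element of $Y^M$. Both spaces carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm at one pixel.

The gradient $\nabla:X^M\to Y^M$ is given by

$$(\nabla z)_{i,j}=(z_{i+1,j}-z_{i,j},\ z_{i,j+1}-z_{i,j}),$$

where a difference is replaced by $0$ if it leaves the grid. The divergence is defined by $\langle \operatorname{div}p,z\rangle=-\langle p,\nabla z\rangle$. Its range is $(\ker\nabla)^\perp$, the space $V_0$ of images with zero mean in each channel.

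A pixel has at most four neighbors. Summing over unordered pairs $\{a,b\}$ of neighbors gives the usual bound [7]:

$$\|\nabla z\|^2=\sum_{\{a,b\}}|z_a-z_b|^2\le\sum_{\{a,b\}}2\left(|z_a|^2+|z_b|^2\right)\le 8\|z\|^2. \tag{2}$$

### 2.2 The projection

Consider the compact convex set

$$\mathcal B=\{p\in Y^M:\ |p_{i,j}|\le1\ \text{for all } i,j\}.$$

The projection onto $\mathcal B$ is $(Px)_{i,j}=x_{i,j}/\max(1,|x_{i,j}|)$. It has two standard properties, for all $x,y\in Y^M$ and $q\in\mathcal B$:

$$\langle x-Px,\ q-Px\rangle\le0, \tag{3}$$

$$\|Px-Py\|\le\|x-y\|. \tag{4}$$

Indeed, a pixel contributes $0$ to (3) if $|x_{i,j}|\le1$, and $(|x_{i,j}|-1)\big((Px)_{i,j}\cdot q_{i,j}-1\big)\le0$ otherwise. Adding (3) for the pairs $(x,Py)$ and $(y,Px)$ gives $\|Px-Py\|^2\le\langle x-y,Px-Py\rangle$, which implies (4).

### 2.3 The color TV-Hilbert model

Let $\mathcal H=V_0$, as in [14]. Everything below also holds with $\mathcal H=X^M$. We fix $\lambda>0$, an image $f\in\mathcal H$, and a symmetric positive definite operator $K:\mathcal H\to\mathcal H$. We set $\langle v,w\rangle_{\mathcal H}=\langle v,Kw\rangle$. The smallest eigenvalue of $K$ is $1/\|K^{-1}\|$, so (2) gives

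$$\|\nabla z\|^2\le 8\|K^{-1}\|\,\|z\|_{\mathcal H}^2\qquad\text{for all } z\in\mathcal H. \tag{5}$$

The color total variation is $|u|_{TV}=\max_{q\in\mathcal B}\langle u,\operatorname{div}q\rangle$. The dual problem associated with (1) is

$$\inf_{p\in\mathcal B}\|\lambda K^{-1}\operatorname{div}p-f\|_{\mathcal H}^2. \tag{6}$$

It amounts to minimizing $\|r(p)\|_{\mathcal H}$ over $\mathcal B$, where

$$r(p)=K^{-1}\operatorname{div}p-f/\lambda. \tag{7}$$

## 3 Projected gradient algorithm

### 3.1 Convergence

Given any $p^0\in Y^M$, the algorithm of [14] is

$$p^{m+1}=Tp^m,\qquad\text{where}\quad Tp=P\big(p+\tau\nabla r(p)\big). \tag{8}$$

**Theorem 3.1.** *In the setting of Section 2, assume that $0<\tau<\frac1{4\|K^{-1}\|}$. Then the sequence (8) converges to some $\tilde p\in\mathcal B$ satisfying*

$$\|\lambda K^{-1}\operatorname{div}\tilde p-f\|_{\mathcal H}^2=\inf_{p\in\mathcal B}\|\lambda K^{-1}\operatorname{div}p-f\|_{\mathcal H}^2.$$

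*In particular, $K^{-1}\operatorname{div}p^m\to K^{-1}\operatorname{div}\tilde p$.*

**Proof:**

- *Distances.* Let $p,q\in Y^M$ and $z=K^{-1}\operatorname{div}(p-q)$. Then $\langle p-q,\nabla z\rangle=-\|z\|_{\mathcal H}^2$, so by (4),

  $$\|Tp-Tq\|^2\le\|p-q+\tau\nabla z\|^2=\|p-q\|^2-\tau\left(2\|z\|_{\mathcal H}^2-\tau\|\nabla z\|^2\right). \tag{9}$$

  By (5), the last bracket is positive unless $z=0$. Thus $T$ never increases the distance between $p$ and $q$, and it strictly decreases it unless $\operatorname{div}p=\operatorname{div}q$.

- *The shortest step.* The closure $C$ of $\{p^m:m\ge1\}$ is a compact subset of $\mathcal B$, and the continuous map $T$ sends $C$ into itself. Let $\tilde p$ minimize $\|Tp-p\|$ over $C$. Then $\|T(T\tilde p)-T\tilde p\|\ge\|T\tilde p-\tilde p\|$, which forces $\operatorname{div}T\tilde p=\operatorname{div}\tilde p$. Hence (3), with $x=\tilde p+\tau\nabla r(\tilde p)$, gives for all $q\in\mathcal B$:

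  $$\langle\tilde p-T\tilde p,\ q-T\tilde p\rangle\le-\tau\langle\nabla r(\tilde p),\ q-T\tilde p\rangle=\tau\langle r(\tilde p),\ \operatorname{div}(q-\tilde p)\rangle. \tag{10}$$

- *Conclusion.* Taking $q=\tilde p$ in (10) gives $T\tilde p=\tilde p$. So $\|p^m-\tilde p\|$ is nonincreasing, and its infimum is $0$ because $\tilde p\in C$. Therefore $p^m\to\tilde p$.

  The left-hand side of (10) now vanishes, so $\langle r(\tilde p),r(q)-r(\tilde p)\rangle_{\mathcal H}\ge0$ for all $q\in\mathcal B$. Equivalently,

  $$\|r(q)\|_{\mathcal H}^2\ge\|r(\tilde p)\|_{\mathcal H}^2+\|r(q)-r(\tilde p)\|_{\mathcal H}^2, \tag{11}$$

  and $\tilde p$ solves (6).

■

**Remark 3.2.** Corollary 4.1 of [14] calls the limit the unique solution of (6). This uniqueness does not hold in general. If $f=0$, every divergence-free field in $\mathcal B$ is a solution, and there are nonzero ones because $\dim Y^M>\dim X^M$. What is unique, by (11), is the image $K^{-1}\operatorname{div}\tilde p$. With this correction, Theorem 3.1 contains both Proposition 4.1 and Corollary 4.1 of [14].

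**Remark 3.3.** The same proof covers $\tau=1/(4\|K^{-1}\|)$, thanks to the known fact that (2) is strict for $z\ne0$. Indeed, equality in (2) requires $z_a=-z_b$ for all neighbors, and $z_a=0$ at a corner, so that $z=0$. The bracket in (9) therefore remains positive for $z\neq0$.

### 3.2 Comparison with earlier proofs

Inequalities (2)-(5) and the expansion (9) are classical, and the proofs mentioned in the introduction use them in some form. What differs is the work that remains.

The proof in [14] splits $Y^M$ into the kernel and the range of $-\nabla K^{-1}\operatorname{div}$, bounds the iteration on the range, and compares the limits of two subsequences. For the dual iterates, it adds a lemma on $Id-P$ and a second limit argument, which shows that $p^{m+1}-p^m\to0$. The proof by averaged operators needs firm nonexpansiveness, a composition rule for averaged maps, and the Krasnosel'skiĭ-Mann theorem. None of this is needed above.

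The Uzawa-Byrne route is the closest in length. After (9), it has four steps:

1. Obtain a solution $p^*$ of (6) by compactness.
2. Differentiate the energy at $p^*$, and use the converse of (3) to get $Tp^*=p^*$.
3. Sum (9) along the iterates to get $r(p^m)\to r(p^*)$.
4. Extract a convergent subsequence, check that its limit is a solution, and apply step 2 and (9) to that limit.

Each of these steps contains a compactness or limit argument. In our proof they are replaced by one extremal choice, after which there remain only inequality (10) and a nonincreasing sequence with infimum zero. Against this route, the saving lies in the number of arguments more than in the number of lines. The price is that we do not obtain the by-product $\sum_m\|r(p^m)-r(p^*)\|_{\mathcal H}^2<\infty$ of step 3, which is not part of the theorem.

## 4 Applications to color image denoising and decomposition

### 4.1 TV-Hilbert model

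Inequality (10) also shows, without any duality theorem, that the algorithm minimizes (1).

**Corollary 4.1.** *In the setting of Section 2, if $0<\tau\le\frac1{4\|K^{-1}\|}$, then $u^m=f-\lambda K^{-1}\operatorname{div}p^m$ converges to the unique minimizer of $E$ on $\mathcal H$.*

**Proof:** By Theorem 3.1 and Remark 3.3, $u^m\to u=-\lambda r(\tilde p)$. Since $T\tilde p=\tilde p$, inequality (10) gives $\langle u,\operatorname{div}q\rangle\le\langle u,\operatorname{div}\tilde p\rangle$ for all $q\in\mathcal B$. Hence $|u|_{TV}=\langle u,\operatorname{div}\tilde p\rangle$. Using $K(f-u)=\lambda\operatorname{div}\tilde p$, we get for every $h\in\mathcal H$:

$$E(u+h)\ge\langle u+h,\operatorname{div}\tilde p\rangle+\frac1{2\lambda}\|f-u-h\|_{\mathcal H}^2=E(u)+\frac1{2\lambda}\|h\|_{\mathcal H}^2.$$

■

### 4.2 The color ROF and OSV models

For the ROF model, $K=Id$, and the algorithm converges for $0<\tau\le1/4$.

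For the OSV model, $K^{-1}=-\operatorname{div}\nabla$ on $V_0$. Then $\|K^{-1}\|\le8$ by (2), and the algorithm converges for $0<\tau\le1/32$.
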